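\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Umax}{\mathrm{Umax}}
\newcommand{\Emax}{\mathrm{Emax}}
\newcommand{\Pmax}{\mathrm{Pmax}}
\newcommand{\KL}{\mathrm{KL}}

\title{Simultaneously Approximating All $p$-Mean Welfare Objectives\\ Across Multiple Dimensions, up to One Good per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation of items with several attributes must satisfy people who disagree both on which attribute matters and on how total welfare should be weighed against equality. The second disagreement is commonly modeled by the $p$-means, $p\in[-\infty,1]$, which include egalitarian, Nash, and utilitarian welfare. We determine how well one allocation can serve this whole family in every dimension. For $n$ agents with monotone subadditive valuations in each of $\ell$ dimensions, there is a Pareto optimal allocation that, up to one good per agent in each dimension, attains an $\Omega(1/(\ell\log n))$ fraction of the optimum for every $p$ in every dimension. For normalized valuations, the fraction improves to $\Omega(1/(\ell\sqrt{\log n}))$. More generally, if the agents' total values in each dimension differ by a factor of at most $\kappa$, the loss is of order $\ell\cdot\min\{\log n,\sqrt{\log n\cdot\log(2+\log_n\kappa)}\}$. For all sufficiently large $n$, all $\ell\le\sqrt n$, and all $\kappa$, this is tight up to an absolute constant, even for additive valuations and any prescribed number of extra goods. For additive valuations, the same ratios, without Pareto optimality, are achievable in polynomial time. To our knowledge, the bounds are new even for one dimension and divisible goods, where no extra good is needed.
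\end{abstract}

\section{Introduction}\label{sec:intro}

To call an allocation efficient, one must first say how it is evaluated. When a computing center divides machines among research groups, for example, this involves two decisions. One is whether a group's bundle is measured by processing power, memory, or some other attribute. The other is how the groups' utilities are combined: by their sum, by their minimum, or by something in between. Reasonable stakeholders differ on both.

Kawase, Roy, and Sanpui~\cite{KRS26} showed how to avoid the first decision. In their \emph{multidimensional efficient allocation} (MDEA) model, each agent has an additive valuation in each of $\ell$ dimensions. They proved that one allocation attains a $1/\ell$ fraction of the optimal utilitarian welfare in every dimension, up to one good. Another attains a $1/\ell$ fraction of the optimal egalitarian welfare in every dimension, up to $\ell$ goods. Both fractions are best possible. The second decision, however, must be made before either algorithm is run, and they left richer objectives for future work.

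The standard range of answers to the second decision is the family of \emph{$p$-means}
\[
W_p(u)=\Big(\frac1n\sum_{i=1}^n u_i^p\Big)^{1/p},\qquad p\in[-\infty,1].
\]
This family is singled out by the classical axioms of symmetry, separability, scale invariance, and aversion to inequality~\cite{Moulin}. It contains utilitarian ($p=1$), Nash ($p=0$), and egalitarian ($p=-\infty$) welfare. We ask \emph{how much efficiency can be guaranteed when neither the dimension nor the exponent $p$ is fixed in advance}.

A loss that is linear in the number of objectives says nothing about a continuum of objectives. Moreover, two nearby questions have discouraging answers, even in one dimension.

\begin{example}[An additive relaxation is needed]\label{ex:additive}
There are $n$ agents and $n$ items. Each item is worth $n$ to agent $1$ and $1$ to every other agent. Positive egalitarian welfare requires giving one item to each agent. The sum of utilities is then $2n-1$, while its maximum is $n^2$. Thus a purely multiplicative guarantee for both objectives is below $2/n$.
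\end{example}

\begin{example}[General concave objectives are out of reach]\label{ex:lorenz}
There are $2n^2$ items, each worth $n^i$ to agent $i$. In any allocation, some agent $j$ receives at most $2n$ items. Even after one item is added to every bundle, the $j$ smallest utilities sum to at most $(4n+2)n^j$. Giving $n^2$ items to agent $j$ and $n$ items to each later agent makes this sum at least $n^{j+2}$. Thus a guarantee for all symmetric concave objectives is $O(1/n)$.
\end{example}

Because of Example~\ref{ex:additive}, we evaluate each agent, in each dimension, after adding one good to her bundle. Example~\ref{ex:lorenz} shows that approximate majorization, the usual route to guarantees for many objectives, can still lose a factor of order $n$. We show that for the $p$-means the loss in $n$ is only logarithmic, and that normalizing the valuations reduces it to the square root of a logarithm.

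\subsection{Our Results}

Let $n\ge2$ be the number of agents. The \emph{spread} $\kappa$ of an instance is the largest ratio between two agents' positive values for the set of all items in the same dimension. Normalized instances have $\kappa=1$. Our bounds are expressed by
\begin{equation}\label{eq:Phi}
\Phi(n,\kappa)=\min\Big\{\ln n,\ \sqrt{\ln n\cdot\ln(2+\log_n\kappa)}\Big\}.
\end{equation}
This quantity never exceeds $\ln n$, and it is $\Theta(\sqrt{\log n})$ when $\kappa$ is polynomial in $n$. The constants in our theorems are absolute, and we have not optimized them.

For \emph{existence}, we allow arbitrary monotone subadditive valuations. There is always a Pareto optimal allocation that attains an $\Omega(1/(\ell\,\Phi(n,\kappa)))$ fraction of the optimal $p$-mean for every $p$ in every dimension, up to one good per agent (Theorem~\ref{thm:exist}).

For \emph{computation}, we show that the same ratio is achievable in polynomial time for additive valuations (Theorem~\ref{thm:poly}). We do not claim Pareto optimality for this allocation. It does satisfy both the utilitarian and the egalitarian criterion of~\cite{KRS26}, with ratio $1/(3\ell)$ and one good.

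For \emph{tightness}, we construct additive instances in which no allocation achieves a ratio better than $O(1/(\ell\,\Phi(n,\kappa)))$ (Theorem~\ref{thm:lower}). This holds for all sufficiently large $n$, all $\ell\le\sqrt n$, all $\kappa$, and any prescribed number of extra goods. In this range, the cost of not knowing the dimension and the cost of not knowing $p$ multiply.

The main technical result concerns sets of utility vectors. Under a closure property weaker than convexity, $O(\Phi(n,\kappa))$ vectors suffice to approximate every $p$-mean within a constant factor (Theorem~\ref{thm:portfolio}). In particular, we obtain tight, purely multiplicative bounds for compact convex sets, which arise from divisible goods and from lotteries (Corollary~\ref{cor:convex}). Table~\ref{tab:results} in Appendix~\ref{app:results} collects the bounds.

\subsection{Related Work}

The closest work is~\cite{KRS26}, whose model we use. The same authors studied envy-freeness across dimensions in~\cite{KRS25}. Relaxing a welfare target by adding one good follows the idea of proportionality up to one good~\cite{CFS}.

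Most algorithms for $p$-mean welfare treat one exponent at a time. For subadditive valuations, $O(n)$-approximations were given by Barman et al.~\cite{BBKS} and by Chaudhury, Garg, and Mehta~\cite{CGM}; see~\cite{LNT,NE} for recent work on restricted instances. Two earlier results cover all exponents at once. Barman and Sundaram~\cite{BS} obtain a constant factor for \emph{identical} subadditive valuations. Barman, Khan, and Maiti~\cite{BKM} obtain $O(\sqrt n\log n)$ for normalized additive valuations over divisible goods that arrive \emph{online}. All these results are one-dimensional and have no additive relaxation.

For convex sets of utility vectors, Goel and Meyerson~\cite{GM} use approximate majorization to approximate all symmetric concave objectives at once. In our notation, they lose a factor $O(\log(n\kappa))$. The literature on \emph{portfolios}~\cite{GMS} instead seeks a short list of solutions containing a good one for each objective. For the $p$-means, Kim et al.~\cite{Kim} give portfolios, for any fixed accuracy, whose size is logarithmic in a condition number of the utilities. The best general bound we know from these works on the loss of a single solution is $O(\min\{n,\log(n\kappa)\})$. Corollary~\ref{cor:convex} improves it from $n$ to $\log n$ for unrestricted spread, and from $\log n$ to $\sqrt{\log n}$ for normalized utilities.

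Our rounding tools come from earlier work. For subadditive valuations, we use Feige's method for converting overlapping bundles into disjoint ones~\cite{Feige}; we include a proof of the weighted form that we need. For additive valuations, we use the rounding of Lenstra, Shmoys, and Tardos~\cite{LST}, as adapted to goods by Bez\'akov\'a and Dani~\cite{BD}. The square root in~\eqref{eq:Phi} reflects the classical quadratic convergence of piecewise linear approximation of convex functions~\cite{Rote}.

\section{Preliminaries}

Let $N=[n]$ be the agents, $M=\{g_1,\dots,g_m\}$ the items, and $L=[\ell]$ the dimensions. Agent $i$ has value $v_i(S)_k\ge0$ for $S\subseteq M$ in dimension $k$. Each function $v_i(\cdot)_k$ vanishes on $\emptyset$, is monotone, and is \emph{subadditive}: $v_i(S\cup S')_k\le v_i(S)_k+v_i(S')_k$. For additive valuations, we write $v_{ijk}=v_i(\{g_j\})_k$. An allocation $\bA=(A_1,\dots,A_n)$ is a partition of $M$. It is \emph{PO-agent}~\cite{KRS26} if no allocation weakly increases all the values $v_i(A_i)_k$ and strictly increases one of them.

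The spread $\kappa$ is the maximum of $v_i(M)_k/v_{i'}(M)_k$ over all $i,i',k$ for which both values are positive, and is $1$ if there are none. If some agents have $v_i(M)_k=0$, then in dimension $k$ every $p$-mean with $p\le0$ vanishes, and for $p>0$ deleting these agents only rescales the $p$-mean. Since $\Phi$ is nondecreasing in $n$, we ignore such agents when treating dimension $k$. If at most one agent remains, all exponents have the same optimizers.

For $p\in\{-\infty,0,\infty\}$, $W_p$ denotes the minimum, the geometric mean, and the maximum, respectively. If $p\le0$ and $u$ has a zero entry, then $W_p(u)=0$. Define
\[
\Pmax_{k,p}=\max_{\bA}W_p\big((v_i(A_i)_k)_{i\in N}\big),\qquad
v_i^{+c}(A_i)_k=\max_{B\subseteq M:\,|B|\le c}v_i(A_i\cup B)_k .
\]
We say that $\bA$ is \emph{$\alpha$-simultaneous Pmax up to $c$ goods} ($\alpha$-sPmax$\,c$) if
\[
W_p\big((v_i^{+c}(A_i)_k)_{i\in N}\big)\ \ge\ \alpha\cdot\Pmax_{k,p}
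\qquad\text{for all $k\in L$ and all $p\in[-\infty,1]$.}
\]
The added goods do not depend on $p$. Different agents may add the same good.

We also recall two notions from~\cite{KRS26} for additive valuations. Put $\Umax_k=n\cdot\Pmax_{k,1}$ and $\Emax_k=\Pmax_{k,-\infty}$, and call $\max_i v_{ijk}$ the \emph{top value} of $g_j$ in dimension $k$. An allocation is \emph{$\alpha$-sUmax$\,1$} if, for every $k$, the sum $\sum_iv_i(A_i)_k$ reaches $\alpha\Umax_k$ after adding the top value of at most one item whose owner does not attain that value. It is \emph{$\alpha$-sEmax$\,1$} if every $v_i(A_i)_k$ reaches $\alpha\Emax_k$ after adding the top value of at most one item outside $A_i$. Note that sUmax$\,1$ allows one good in total in each dimension, whereas sPmax$\,1$ allows one per agent.

We use two standard facts about means. First, weighted $p$-means are nondecreasing in $p$. If $u>0$ and $p\ne0$ is finite, then $W_p(w)/W_p(u)$ is the $p$-mean of the ratios $w_i/u_i$ with weights proportional to $u_i^p$. Second, for a probability vector $\pi$, let $\KL(\pi)=\sum_i\pi_i\ln(n\pi_i)\in[0,\ln n]$. For $t\ge0$, with $1/0=\infty$, the Gibbs variational formula gives
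\begin{equation}\label{eq:gibbs}
\begin{aligned}
\ln W_{1/t}(u)&=\max_\pi\Big\{\sum_i\pi_i\ln u_i-t\,\KL(\pi)\Big\} &&(u\ne0),\\
\ln W_{-1/t}(u)&=\min_\pi\Big\{\sum_i\pi_i\ln u_i+t\,\KL(\pi)\Big\} &&(u>0).
\end{aligned}
\end{equation}
As functions of $t$, the first is convex and nonincreasing, the second is concave and nondecreasing, and both are $(\ln n)$-Lipschitz.

Finally, $u\vee w$ is the coordinatewise maximum. For a function $f$ and $a<b$, we write $f^{a,b}$ for the affine function that agrees with $f$ at $a$ and $b$.

\section{Approximating All Means in One Dimension}

We first consider only utility vectors. Call a compact set $\cU\subseteq\R_+^n$ \emph{mixable} if
\[
\lambda u\vee(1-\lambda)w\in\cU\qquad\text{for all $u,w\in\cU$ and $\lambda\in[0,1]$.}
\]
Every compact convex set that is downward closed in $\R_+^n$ is mixable. We use a maximum rather than a sum because, under subadditive valuations, the union of two bundles may be worth no more than the better one. By induction, if $u^1,\dots,u^K\in\cU$, then $(u^1\vee\dots\vee u^K)/K\in\cU$. We call this vector their \emph{mixture}.

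Throughout this section, $\cU$ is mixable, $Y_i=\max_{u\in\cU}u_i$ is positive for every $i$, and $\max_iY_i/\min_iY_i\le\kappa$. Let $F(p)=\max_{u\in\cU}W_p(u)$, and fix a maximizer $u^{(p)}$. Mixing $n$ vectors that attain the $Y_i$ shows that
\begin{equation}\label{eq:range}
\tfrac1n\min_iY_i\le F(p)\le\max_iY_i .
\end{equation}
For a sign $\sigma\in\{+1,-1\}$ and $t\ge0$, put $f_\sigma(t)=\ln F(\sigma/t)$.

\subsection{Interpolating Between Two Optima}

The difficult exponents are those near zero, where a constant-factor error in $\sum_iu_i^p$ becomes an error of $e^{\Theta(1/|p|)}$ in $W_p$. We avoid this amplification through an optimality condition that needs no convexity.

\begin{lemma}\label{lem:first}
Let $0<|p|\le1/4$ and $u=u^{(p)}$. Then $u>0$, and every $w\in\cU$ satisfies
\[
\frac1n\sum_i u_i^{p-1/2}w_i^{1/2}\le4F(p)^p .
\]
\end{lemma}

The reason is that mixing in a small amount of $w$ cannot help. Hence the agents whom $w$ improves by a factor $s$ have weight $O(1/s)$. H\"older's inequality then carries this condition from two exponents to all exponents between them.

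\begin{lemma}\label{lem:interp}
Let $4\le a<b$, $t\in[a,b]$, $p=\sigma/t$, and $z=u^{(\sigma/a)}\vee u^{(\sigma/b)}$. Then
\[
\left(\frac{F(p)}{W_p(z)}\right)^{1/2-p}\le4\exp\left(\frac{\sigma\big(f_\sigma^{a,b}(t)-f_\sigma(t)\big)}{t}\right).
\]
\end{lemma}

The division by $t$ is the essential gain. Two optima serve the whole interval between them even if $f_\sigma$ differs from its chord by an amount proportional to $t$.

\subsection{Small Portfolios}

It remains to count the chords needed for this accuracy.

\begin{lemma}\label{lem:chords}
Let $S\ge H\ge1$. Let $h\colon[0,T]\to\R$ be concave, nondecreasing, and $H$-Lipschitz, with $h(T)-h(0)\le S$. Then $[0,T]$ can be divided into
\[
O\Big(\min\big\{H,\sqrt{H\ln(2S/H)}\big\}\Big)
\]
intervals such that $h(t)-h^{a,b}(t)\le1+t$ throughout each interval $[a,b]$.
\end{lemma}

The bound does not depend on $T$, so exponents arbitrarily close to zero are covered. Combining the lemmas gives the following.

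\begin{theorem}\label{thm:portfolio}
Every mixable set $\cU$ as above contains $O(\Phi(n,\kappa))$ vectors such that, for each $p\in[-\infty,\infty]$, one of them has $p$-mean $\Omega(F(p))$. Their mixture $u^*\in\cU$ satisfies $W_p(u^*)=\Omega(F(p)/\Phi(n,\kappa))$ for all $p$ simultaneously.
\end{theorem}

\begin{corollary}\label{cor:convex}
Let $\mathcal C\subseteq\R_+^n$ be compact and convex, with positive coordinate maxima that differ by a factor of at most $\kappa$. Then $\mathcal C$ has a constant-factor portfolio of size $O(\Phi(n,\kappa))$ for the $p$-means, and one vector of $\mathcal C$ approximates all of them within a factor $O(\Phi(n,\kappa))$. For all sufficiently large $n$ and all $\kappa$, both orders are optimal in the worst case.
\end{corollary}

\section{Simultaneous Efficiency Across Dimensions}

We now turn one utility vector per dimension into a single allocation, and then show that the resulting ratio is optimal.

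\subsection{Subadditive Valuations}

The rounding step is a weighted form of a theorem of Feige~\cite{Feige}.

\begin{lemma}\label{lem:round}
Consider finitely many players. Player $a$ has a monotone subadditive valuation $v_a$, a bundle $B_a\subseteq M$, and a weight $\lambda_a\in(0,1]$. Suppose that $\sum_{a:\,g\in B_a}\lambda_a\le1$ for every item $g$. Then there are disjoint sets $S_a\subseteq B_a$ such that
\[
v_a(S_a)+\max_{g\in M}v_a(\{g\})\ge\frac{\lambda_a}{2}\,v_a(B_a)\qquad\text{for every $a$.}
\]
\end{lemma}

\begin{theorem}\label{thm:exist}
Every instance with monotone subadditive valuations and spread at most $\kappa$ has a PO-agent allocation that is $\alpha$-sPmax$\,1$ with
\[
\alpha=\Omega\left(\frac1{\ell\,\Phi(n,\kappa)}\right).
\]
In particular, $\alpha=\Omega(1/(\ell\log n))$ is always achievable, and $\alpha=\Omega(1/(\ell\sqrt{\log n}))$ is achievable for normalized valuations.
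\end{theorem}

In each dimension, we close the set of integral utility vectors under mixing and apply Theorem~\ref{thm:portfolio}. The resulting vector names one bundle and one weight for each agent. Dividing the weights by $\ell$ lets Lemma~\ref{lem:round} serve all dimensions together.

\subsection{Additive Valuations}

The preceding proof does not give an efficient algorithm. For additive valuations, fractional allocations provide one.

\begin{theorem}\label{thm:poly}
For additive rational valuations with spread at most $\kappa$, one can compute in polynomial time an allocation that is at once $\Omega(1/(\ell\,\Phi(n,\kappa)))$-sPmax$\,1$, $\frac1{3\ell}$-sUmax$\,1$, and $\frac1{3\ell}$-sEmax$\,1$.
\end{theorem}

The algorithm solves a convex program over polynomially many exponents in each dimension. Corollary~\ref{cor:convex} bounds the value of this program. It then rounds a vertex of one linear program that combines all the dimensions.

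\subsection{Tightness}

\begin{theorem}\label{thm:lower}
There are absolute constants $C$ and $n_0$ with the following property. For all $n\ge n_0$, $\ell\le\sqrt n$, $\kappa\ge1$, and $c\ge0$, there is an additive instance with $n$ agents, $\ell$ dimensions, positive total values, and spread at most $\kappa$ that has no $\alpha$-sPmax$\,c$ allocation with $\alpha>C/(\ell\,\Phi(n,\kappa))$.
\end{theorem}

The instance has $K=\Omega(\Phi(n,\kappa))$ groups of agents. Their sizes increase geometrically, while their values per item decrease at an accelerating rate. As a result, each group dominates the $p$-mean for one exponent. An item benefits its owner in at most one dimension, so $K\ell$ pairs of a group and a dimension compete for the same items.

\section{Conclusion}

For subadditive valuations, one allocation can serve all $p$-means in all dimensions, up to one good per agent in each dimension. Beyond the factor $\ell$ identified in~\cite{KRS26}, the cost is $O(\log n)$ in general and $O(\sqrt{\log n})$ under normalization. These orders are tight for large $n\ge\ell^2$.

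Several questions remain. We do not know the optimal ratio when $\ell$ is comparable to or larger than $n$. Our algorithm is limited to additive valuations and does not ensure PO-agent. Finally, the constants in our proofs are large, and it would be useful to find the sharp ones, starting with divisible goods in one dimension.

\appendix

\section{Our Results}\label{app:results}

\begin{table}[ht]
\centering
\caption{Order of the optimal worst-case ratio for all $p$-means at once. Tightness is for sufficiently large $n$ and, in the last column, for $\ell\le\sqrt n$.}\label{tab:results}
\medskip
\begin{tabular}{@{}lcc@{}}
\toprule
Spread & Convex sets, one dimension & Subadditive, sPmax$\,1$\\
\midrule
$\kappa=1$ (normalized) & $1/\sqrt{\log n}$ & $1/(\ell\sqrt{\log n})$\\
At most $\kappa$ & $1/\Phi(n,\kappa)$ & $1/(\ell\,\Phi(n,\kappa))$\\
Unrestricted & $1/\log n$ & $1/(\ell\log n)$\\
\midrule
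Reference & Corollary~\ref{cor:convex} & Theorems~\ref{thm:exist} and~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:first}}]
If $p<0$, then $u>0$ because $F(p)>0$. Suppose that $p>0$ and $u_i=0$. Take $w\in\cU$ with $w_i>0$. The $p$th powers of the entries of $(1-\varepsilon)u\vee\varepsilon w$ sum to at least
\[
(1-\varepsilon)^p\sum_{i'}u_{i'}^p+(\varepsilon w_i)^p .
\]
Since $p<1$, this exceeds $\sum_{i'}u_{i'}^p$ for small $\varepsilon$, a contradiction. Hence $u>0$ in both cases.

Now fix any $w\in\cU$. Put $\pi_i=u_i^p/\sum_{i'}u_{i'}^p$, and let $q(s)$ be the total $\pi$-weight of the agents with $w_i/u_i\ge s$. For $s>2$, set $\varepsilon=2/s$ and $y=(1-\varepsilon)u\vee\varepsilon w\in\cU$. Every ratio $y_i/u_i$ is at least $1-\varepsilon$, and it is at least $2(1-\varepsilon)$ on a set of weight $q(s)$. Comparing the weighted $p$-mean with the weighted harmonic mean gives
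\[
1\ge\frac{W_p(y)}{W_p(u)}\ge\Big(\sum_i\pi_i\frac{u_i}{y_i}\Big)^{-1}\ge\frac{1-\varepsilon}{1-q(s)/2}.
\]
Thus $q(s)\le2\varepsilon=4/s$, and
\[
\sum_i\pi_i\sqrt{w_i/u_i}=\int_0^\infty q(x^2)\,dx\le2+\int_2^\infty\frac4{x^2}\,dx=4 .
\]
Multiplying by $\frac1n\sum_iu_i^p=F(p)^p$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:interp}}]
Put $p_0=\sigma/a$, $p_1=\sigma/b$, and $w=u^{(p)}$. Write $t=(1-\eta)a+\eta b$, and let $\theta=\eta b/t$. Then $1-\theta=(1-\eta)a/t$, so
\[
(1-\theta)p_0+\theta p_1=p,\qquad
(1-\theta)p_0f_\sigma(a)+\theta p_1f_\sigma(b)=p\,f_\sigma^{a,b}(t).
\]
Let $G(r)=\frac1n\sum_iz_i^{r-1/2}w_i^{1/2}$. For $j=0,1$, we have $z\ge u^{(p_j)}>0$ and $p_j-1/2<0$. Lemma~\ref{lem:first} therefore gives $G(p_j)\le4F(p_j)^{p_j}$. By H\"older's inequality,
\[
G(p)\le G(p_0)^{1-\theta}G(p_1)^\theta\le4\exp\big(p\,f_\sigma^{a,b}(t)\big).
\]
On the other hand, $F(p)/W_p(z)$ is the $p$-mean of the ratios $w_i/z_i$ with weights proportional to $z_i^p$. It is at most the corresponding $\frac12$-mean, which means that
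\[
\left(\frac{F(p)}{W_p(z)}\right)^{1/2}\le\frac{G(p)}{W_p(z)^p}.
\]
Multiply both sides by $(W_p(z)/F(p))^p$, and use the bound on $G(p)$ together with $F(p)^p=\exp(pf_\sigma(t))$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chords}}]
The right derivative $D$ of $h$ is nonincreasing, takes values in $[0,H]$, and satisfies $D(t)\le S/t$ for $t>0$. If $D$ varies by at most $\Delta$ on $(a,b)$, then
\begin{equation}\label{eq:chord}
h(t)-h^{a,b}(t)\le(t-a)\Delta\qquad(t\in[a,b]).
\end{equation}
Cutting wherever $D$ crosses an integer gives $O(H)$ intervals with error at most $t$. This proves the first bound.

For the second bound, consider the blocks $I_0=[0,1]$ and $I_j=[2^{j-1},2^j]$ for $1\le j\le\lceil\log_2S\rceil$, intersected with $[0,T]$. Beyond the last block we have $D\le1$, so one further interval suffices there.

Let $\Delta_j$ be the variation of $D$ in the interior of $I_j$, and put $b_j=\max\{1,\lceil\sqrt{\Delta_j}\rceil\}$. Cut $I_j$ into $b_j$ equal parts, and also cut wherever $D$ crosses a multiple of $b_j$. This creates $O(b_j)$ intervals. By~\eqref{eq:chord}, the error on each is at most $(|I_j|/b_j)\,b_j=|I_j|\le1+t$.

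Let $J=\lceil\log_2(S/H)\rceil+1$. Since $\sum_j\Delta_j\le H$, the Cauchy--Schwarz inequality gives $\sum_{j<J}\sqrt{\Delta_j}\le\sqrt{JH}$. For $j\ge J$, we have $\Delta_j\le S/2^{j-1}\le H2^{J-j}$, so $\sum_{j\ge J}\sqrt{\Delta_j}=O(\sqrt H)$. There are at most $J+\lceil\log_2H\rceil$ blocks. The total number of intervals is thus $O(J+\sqrt{JH})$. Use this partition when $J\le H$, and the first one otherwise.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:portfolio}}]
The function $W_p(u)$ is jointly continuous on $\R\times\R_+^n$, and $\cU$ is compact. Hence $F$ is continuous at $0$. Since $F(0)>0$, there is $T>4$ such that $W_p(u^{(0)})\ge F(p)/2$ whenever $|p|\le1/T$. We put $u^{(0)}$ in the portfolio. It remains to cover $p=\sigma/t$ for $t\in[0,T]$.

\emph{Choosing the intervals.}
Let $H=1+\ln n$ and $S=H+\ln\kappa$. By~\eqref{eq:gibbs} and~\eqref{eq:range}, both $f_{+1}$ and $f_{-1}$ are $H$-Lipschitz and vary by at most $S$. The function $f_{+1}$ is convex and nonincreasing, so Lemma~\ref{lem:chords} applies to $-f_{+1}$.

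The function $f_{-1}$ is nondecreasing, and we claim that it is nearly concave. For $a<b$, let $y\in\cU$ be the mixture of $u^{(-1/a)}$ and $u^{(-1/b)}$. The function $\ln W_{-1/t}(y)$ is concave in $t$, and it is at least $f_{-1}(t)-\ln2$ at $t=a$ and $t=b$. Therefore
\begin{equation}\label{eq:neg}
f_{-1}(t)\ge\ln W_{-1/t}(y)\ge f_{-1}^{a,b}(t)-\ln2\qquad(t\in[a,b]).
\end{equation}
Let $h$ be the least concave majorant of $f_{-1}$ on $[0,T]$. It is the pointwise supremum of the chords, so $f_{-1}\le h\le f_{-1}+\ln2$. Moreover, $h(t)\le\min\{f_{-1}(0)+Ht,\,f_{-1}(T)\}$, with equality at both endpoints. Thus $h$ is nondecreasing and $H$-Lipschitz, and Lemma~\ref{lem:chords} applies to it.

For each sign, we obtain $O(\Phi(n,\kappa))$ intervals. We add a cut at $t=4$, which cannot increase the chord error of a concave function. On every resulting interval $[a,b]$,
\begin{equation}\label{eq:gap}
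\sigma\big(f_\sigma^{a,b}(t)-f_\sigma(t)\big)\le2+t .
\end{equation}

\emph{One vector for each interval.}
There are three cases.
\begin{enumerate}
\item Suppose that $a\ge4$. Choose the mixture $y$ of $u^{(\sigma/a)}$ and $u^{(\sigma/b)}$. By~\eqref{eq:gap}, the right-hand side in Lemma~\ref{lem:interp} is at most $4e^{3/2}<18$. Since $1/2-p\ge1/4$, we get $W_p(y)\ge F(p)/(2\cdot18^4)$.

\item Suppose that $b\le4$ and $\sigma=-1$. Choose the same mixture. By~\eqref{eq:neg} and~\eqref{eq:gap}, $W_p(y)\ge F(p)/(2e^6)$.

\item Suppose that $b\le4$ and $\sigma=+1$. Let $s=(a+b)/2$, and choose $y=u^{(1/s)}$. The function $\varphi(t)=\ln W_{1/t}(y)$ is convex and satisfies $\varphi\le f_{+1}\le f_{+1}^{a,b}$ on $[a,b]$. Also, $\varphi(s)=f_{+1}(s)\ge f_{+1}^{a,b}(s)-6$. Hence, for $t\in[a,b]$,
\[
\varphi(t)\ge2\varphi(s)-\varphi(2s-t)\ge f_{+1}^{a,b}(t)-12\ge f_{+1}(t)-12 .
\]
\end{enumerate}
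Thus every exponent is covered within an absolute constant factor. If the portfolio has $K$ vectors, their mixture dominates $1/K$ times each of them. This proves the second statement.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:convex}}]
The downward closure of $\mathcal C$ in $\R_+^n$ is mixable, because $\lambda u\vee(1-\lambda)w\le\lambda u+(1-\lambda)w$. Apply Theorem~\ref{thm:portfolio}, and replace each vector by a vector of $\mathcal C$ that dominates it.

For optimality, take the instance of Theorem~\ref{thm:lower} with $\ell=1$ and $c=0$, and let $\mathcal C$ be its set of fractional utility vectors. As noted at the end of that proof, no vector of $\mathcal C$ has a simultaneous ratio above $O(1/\Phi(n,\kappa))$. The average of a constant-factor portfolio of size $K$ has ratio $\Omega(1/K)$. Hence $K=\Omega(\Phi(n,\kappa))$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:round}}]
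The picking game and the repeated halving below follow Feige~\cite{Feige}. Write $\delta_a=\max_gv_a(\{g\})$.

\emph{A picking game.}
Fix a monotone subadditive valuation $v$. A player holds a set $S$, and she and an opponent alternately take items from a disjoint set $R$. Let $\varphi(S,R)$ be her value when she moves first, and $\psi(S,R)$ her value when she moves second. Formally, both equal $v(S)$ when $R=\emptyset$, and otherwise
\[
\varphi(S,R)=\max_{g\in R}\psi(S+g,R-g),\qquad
\psi(S,R)=\min_{g\in R}\varphi(S,R-g).
\]
We prove by induction on $|R|$ that, for $g\in R$,
\[
\text{(i) }\varphi(S,R)\ge\varphi(S,R-g),\qquad
\text{(ii) }\varphi(S,R)\ge\psi(S,R),\qquad
\text{(iii) }\psi(S,R)\ge\psi(S,R-g).
\]
Statement (ii) is an equality when $R=\emptyset$. If $R=\{g\}$, then (i) is monotonicity. Otherwise, for some $g'\in R-g$, the induction hypothesis gives
\[
\varphi(S,R-g)=\psi(S+g',R-g-g')\le\psi(S+g',R-g')\le\varphi(S,R).
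\]
Statement (ii) follows from (i). For (iii), write $\psi(S,R)=\varphi(S,R-g')$. If $g'=g$, apply (ii) to $R-g$. If $g'\ne g$, then $\varphi(S,R-g')\ge\varphi(S,R-g'-g)\ge\psi(S,R-g)$.

A second induction gives $\varphi(S,R)+\psi(S',R)\ge v(S\cup S'\cup R)$. For $R=\emptyset$, this is subadditivity. Otherwise, choose $g$ with $\psi(S',R)=\varphi(S',R-g)$, and use $\varphi(S,R)\ge\psi(S+g,R-g)$. Together with (ii), this yields $\varphi(\emptyset,R)\ge v(R)/2$ for every $R$. By subadditivity,
\begin{equation}\label{eq:second}
\psi(\emptyset,B)\ge\tfrac12\Big(v(B)-\max_gv(\{g\})\Big).
\end{equation}

\emph{Halving.}
Suppose that every item lies in at most two bundles $B_a$. We construct disjoint sets $S_a\subseteq B_a$ with $v_a(S_a)\ge\tau_a:=(v_a(B_a)-\delta_a)/2$ by assigning one item at a time. The state of player $a$ consists of her current set and the unassigned items of $B_a$. We maintain $\psi_a\ge\tau_a$ for all players, except possibly one who satisfies $\varphi_a\ge\tau_a$. Initially this holds by~\eqref{eq:second}.

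If there is an exceptional player and she has an unassigned item, she moves. Otherwise, every player satisfies $\varphi_a\ge\psi_a\ge\tau_a$, and any player with an unassigned item moves. The mover takes an item attaining the maximum in $\varphi_a$, after which $\psi_a\ge\tau_a$. At most one other player $a'$ loses this item. Her new value of $\varphi_{a'}$ is at least her old value of $\psi_{a'}$, so she can be the new exceptional player. When no items remain, $v_a(S_a)\ge\tau_a$ for all $a$. Equivalently,
\begin{equation}\label{eq:half}
v_a(S_a)+\delta_a\ge\tfrac12\big(v_a(B_a)+\delta_a\big).
\end{equation}

\emph{General weights.}
Round each $\lambda_a$ down to a power $2^{-j_a}\ge\lambda_a/2$. Let $2^{-j}$ be the smallest current weight, and suppose that $j\ge1$. For each item, pair up the players of weight $2^{-j}$ whose bundles contain it, with at most one left over. Give each pair, and the leftover player, a separate copy of the item. Apply the halving step to the players of weight $2^{-j}$, replace their bundles by the resulting sets, and double their weights.

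All larger weights are multiples of $2^{1-j}$. Hence the total weight on an item is now at most its old total rounded up to a multiple of $2^{1-j}$, which is still at most $1$. Repeat until all weights equal $1$. The bundles are then disjoint. Player $a$ has taken part in exactly $j_a$ halvings, so~\eqref{eq:half} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exist}}]
Fix a dimension $k$. For an allocation $\bB$, let $u(\bB)=(v_i(B_i)_k)_i$. Define
\[
\cU_k=\Big\{\bigvee_{\bB}\lambda_{\bB}\,u(\bB)\ :\ \lambda\ge0,\ \sum_{\bB}\lambda_{\bB}\le1\Big\},
\]
where $\bB$ ranges over all allocations. This set is compact. It is mixable, because the weights $\max\{\theta\lambda_{\bB},(1-\theta)\lambda'_{\bB}\}$ again sum to at most $1$. It contains every $u(\bB)$, and its coordinate maxima are the values $v_i(M)_k$. By Theorem~\ref{thm:portfolio}, there is $u^k\in\cU_k$, with weights $\lambda^k$, such that
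\[
W_p(u^k)=\Omega\big(\Pmax_{k,p}/\Phi(n,\kappa)\big)\qquad\text{for all $p$.}
\]

For each pair $(i,k)$ with $u_i^k>0$, choose an allocation $\bB$ with $u^k_i=\lambda^k_{\bB}\,v_i(B_i)_k$. Create a player with valuation $v_i(\cdot)_k$, bundle $B_i$, and weight $\lambda^k_{\bB}/\ell$. Fix an item and a dimension. The players of that dimension whose bundles contain the item have chosen distinct allocations, so their weights sum to at most $1/\ell$. Thus Lemma~\ref{lem:round} applies.

Give agent $i$ the union of the sets of her players, and assign the remaining items arbitrarily. Then make Pareto improvements until the allocation $\bA$ is PO-agent. With $\delta_{ik}=\max_gv_i(\{g\})_k$, we have $v_i(A_i)_k+\delta_{ik}\ge u_i^k/(2\ell)$. By monotonicity,
\[
v_i^{+1}(A_i)_k\ge\max\{v_i(A_i)_k,\delta_{ik}\}\ge\frac{u_i^k}{4\ell}.
\]
Since every $W_p$ is monotone and homogeneous, the theorem follows.
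\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:poly}}]
\emph{Fractional solutions.}
Fix $k$, and write $u_i(x)=\sum_jv_{ijk}x_{ij}$ for a fractional allocation $x$. Let $X$ be the polytope of fractional allocations with $x_{ij}\ge1/(2n)$ for all $i,j$. Averaging any fractional allocation with the equal split gives a point of $X$ and at most halves each utility. By Corollary~\ref{cor:convex}, some point of $X$ is therefore within a factor $O(\Phi(n,\kappa))$ of the fractional optimum for every $p$.

For $x\in X$, the numbers $\ln u_i(x)$ lie in an interval of length $\ln(2n\kappa)$. Let $S$ be an integer upper bound on this length that is polynomial in the input size. Hoeffding's lemma gives
\[
|\ln W_p(u(x))-\ln W_0(u(x))|\le|p|S^2/8 .
\]
Let $P$ consist of $0$ and all exponents $\pm1/t\in[-\infty,1]$ with $t\in\{0,1/n,2/n,\dots,S^2\}$. By the last inequality and~\eqref{eq:gibbs}, each $p\le1$ has some $p'\in P$ such that $W_p(u(x))$ and $W_{p'}(u(x))$ differ by a factor of at most $e$ throughout $X$.

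For each $p\in P$, estimate $\max_{x\in X}W_p(u(x))$ within a factor of two, and call the estimate $\widehat F_p$. Then find $x^k\in X$ that maximizes
\[
\min_{p\in P}W_p(u(x))/\widehat F_p
\]
within a factor of two. These objectives are concave because $p\le1$, and they can be evaluated to polynomially many bits. Their Lipschitz constants on $X$ and the reciprocals of their optima are at most exponential in a polynomial of the input size. Hence the ellipsoid method runs in polynomial time. The vector $u^k=u(x^k)$ satisfies $W_p(u^k)=\Omega(\Pmax_{k,p}/\Phi(n,\kappa))$ for all $p\le1$. By linear programming, also compute a fractional allocation $e^k$ with the largest minimum utility $E_k$. Clearly $E_k\ge\Emax_k$.

\emph{Rounding.}
Create a player $(i,k)$ with item values $v_{ijk}$ and target $(u_i^k+E_k)/(3\ell)$. For each dimension, also create a player $k$ with item values $\max_iv_{ijk}$ and target $\Umax_k/(3\ell)$. Consider the polytope of fractional assignments that use each item at most once and meet all targets. It is nonempty: give player $(i,k)$ the share $(x^k_{ij}+e^k_{ij})/(3\ell)$ of $g_j$, and give player $k$ the share $1/(3\ell)$.

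Compute a vertex, and form the bipartite graph of its positive entries. The corresponding columns of the constraint matrix are linearly independent. Hence each connected component has at most as many edges as vertices, and we can orient the edges so that every out-degree is at most one. Give each item to the player at the head of its outgoing edge, if there is one. Every player receives all her adjacent items except at most one. She therefore reaches her target after adding at most one item.

Give the items of player $(i,k)$ to agent $i$. Give each item of player $k$ to an agent attaining its top value in dimension $k$, and assign the remaining items arbitrarily. Then $v_i^{+1}(A_i)_k\ge(u^k_i+\Emax_k)/(3\ell)$, which proves the sPmax$\,1$ and sEmax$\,1$ claims. If player $k$ misses an item, either it already contributes its top value to $\sum_iv_i(A_i)_k$, or its top value may be added in the definition of sUmax$\,1$. This proves the last claim.
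\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{Parameters.}
Let $\Lambda=\frac14\log_2n$, and choose $n_0$ so that $\Lambda\ge18$. We distinguish two cases.
\begin{itemize}
\item[(N)] If $\log_2\kappa\le e\Lambda$, set $J=1$. The instance will be normalized.
\item[(G)] Otherwise, set $J=\min\{\Lambda,\ln((\log_2\kappa)/\Lambda)\}$.
\end{itemize}
In both cases $1\le J\le\Lambda$. Put
\[
K=\big\lfloor\sqrt{\Lambda J/18}\big\rfloor\ge1,\qquad a=\big\lfloor\sqrt{18\Lambda/J}\big\rfloor\ge4 .
\]
Since $(\log_2\kappa)/\Lambda=4\log_n\kappa$, we have $K=\Omega(\Phi(n,\kappa))$. Also $aK\le\Lambda$. Using $\lfloor x\rfloor\ge4x/5$ for $x\ge4$, we get $9K/a\le5J/8$.

Define integers $d_0=a$ and $d_r=\lceil d_{r-1}(a+2)/(a-2)\rceil$. Then $d_r\le(1+9/a)d_{r-1}$, so $d_r\le a\,e^{5J/8}$ for $r\le K$. Let $Z_K=1$ and $Z_r=2^{d_r-a}Z_{r+1}$ for $r<K$. It follows that
\[
\log_2Z_1\le\Lambda\big(e^{5J/8}-1\big).
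\]
Thus $Z_1\le n^{1/4}$ in case (N), and $Z_1\le\kappa$ in case (G).

\emph{The instance.}
Let $\nu_r=n\,2^{-a(K-r)}$ for $r\in[K]$, so that $\nu_r\ge16n^{3/4}$. Divide the agents into $K$ groups. Group $r<K$ has $n_r=\lfloor\nu_r\rfloor$ agents, and group $K$ has the remaining $n_K$ agents. Then $\nu_r/2\le n_r\le\nu_r$ for all $r$.

Put $q_r=\ell Z_r$ in case (N), and $q_r=\ell$ in case (G). Then $\ell\le q_r\le n^{3/4}\le n_r$, and every $q_r$ divides $q_1$. Let $m\ge n\ell c$ be a positive multiple of $6\cdot2^Kq_1\prod_rn_r$. In dimension $k$, the $i$th agent of group $r$ values item $g_j$ at $Z_r$ if $j\equiv i+k\pmod{q_r}$, and at $0$ otherwise. Her total value is $mZ_r/q_r>0$. Hence the spread is $1$ in case (N), and $Z_1\le\kappa$ in case (G).

Suppose that $\bA$ is $\alpha$-sPmax$\,c$. Define $\lambda_{rk}$ so that the values $v_i^{+c}(A_i)_k$ in group $r$ sum to $mZ_r\lambda_{rk}$. Since $q_r\ge\ell$, an agent values an item in at most one dimension. Therefore
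\begin{equation}\label{eq:budget}
\sum_{r,k}\lambda_{rk}\le\frac{m+n\ell c}{m}\le2 .
\end{equation}

\emph{An exponent for each group.}
Fix $r$ and $k$, and let $p=(a-2)/d_{r-1}\in(0,1)$. The numbers $\omega_s=\nu_s^{1-p}Z_s^p$ satisfy
\[
\log_2(\omega_{s+1}/\omega_s)=a-p\,d_s .
\]
This is at least $2$ for $s<r$, and at most $-2$ for $s\ge r$. Hence $\omega_s\le4^{-|s-r|}\omega_r$. Let $\pi$ be the probability vector proportional to $(n_s^{1-p}Z_s^p)_s$. Then
\begin{equation}\label{eq:weights}
\pi_s\le\pi_s/\pi_r\le2\cdot4^{-|s-r|}.
\end{equation}
Put $Q=m\big(\frac1n\sum_sn_s^{1-p}Z_s^p\big)^{1/p}$. Concavity of $x^p$ within each group gives
\begin{equation}\label{eq:achieved}
W_p\big((v_i^{+c}(A_i)_k)_i\big)\le Q\Big(\sum_s\pi_s\lambda_{sk}^p\Big)^{1/p}\le Q\sum_s\pi_s\lambda_{sk}.
\end{equation}

\emph{A competing allocation.}
Let $\mu_s=2^{-|s-r|}/3$, so that $\sum_s\mu_s\le1$. Reserve disjoint blocks of $\mu_sm$ consecutive items for the groups. In the block of group $s$, each residue class modulo $q_s$ has $\mu_sm/q_s$ items. In dimension $k$, this class is valued by at most $\lceil n_s/q_s\rceil\le2n_s/q_s$ members of the group. Thus each member can receive $\mu_sm/(2n_s)$ items that she values. All these numbers of items are integers by the choice of $m$.

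Comparing with the harmonic mean and using~\eqref{eq:weights}, we obtain
\[
\Pmax_{k,p}\ge Q\Big(\sum_s\pi_s(\mu_s/2)^p\Big)^{1/p}
\ge Q\Big(\sum_s\frac{2\pi_s}{\mu_s}\Big)^{-1}
\ge Q\Big(12\sum_s2^{-|s-r|}\Big)^{-1}\ge\frac Q{36}.
\]
Together with~\eqref{eq:weights} and~\eqref{eq:achieved}, this gives
\[
\alpha\le72\sum_s4^{-|s-r|}\lambda_{sk}.
\]
Sum over all $r$ and $k$. Since $\sum_r4^{-|s-r|}\le5/3$, inequality~\eqref{eq:budget} yields $\alpha K\ell\le240$. This proves the theorem.

For $c=0$, both~\eqref{eq:budget} and~\eqref{eq:achieved} also hold for fractional allocations, so the same bound applies to them.
\end{proof}

\end{document}
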